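# How Much Must a Bandit Explore When Its Side Information Is Not Gaussian?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transmitter can learn its best channel faster by using a measurement of known mean, such as interference power, as a control variate. The algorithms UCBwSI and UCBwSI-Split do this with Student intervals of level $t^{-\alpha}$. The first has been analyzed only for Gaussian channels, and the second has no regret guarantee. We analyze both for every joint density with exponentially decaying tails, in terms of an explicit critical exponent $\alpha_c$. For $\alpha>\alpha_c$, the regret is asymptotically $\alpha$ times the optimal Gaussian regret, so the full gain from correlation is kept. For $\alpha\le\alpha_c$, it is at most $T^{1-\alpha/\alpha_c+o(1)}$, and this is exact when the tails are not lighter than exponential. Over log-concave channels, the largest critical exponent is a constant $\alpha^\star\in(2.19,2.3]$, and no policy can guarantee a smaller multiple of the Gaussian regret. The usual choice $\alpha=2$ is therefore too small: an irrelevant Rayleigh-faded measurement can turn logarithmic regret into polynomial regret, however far apart the channels are.

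## I. Introduction

The rate of a wireless link varies with fading and interference, and some of these quantities can be measured in every slot. Hanawal and Darak [1] treat such a measurement as side-information (SI). They subtract a fitted multiple of the centered SI from the reward, which reduces the variance by the factor $1-\rho^2$, where $\rho$ is the correlation. Their algorithm UCBwSI adds to this estimate a Student confidence width of level $t^{-\alpha}$, and they bound its regret for Gaussian channels with $\alpha=2$. For other channels they propose a leave-one-out version, UCBwSI-Split, and evaluate it by simulation.

Received powers are far from Gaussian. Under Rayleigh fading they are exponential. The central limit theorem is of little help, because regret depends on events of probability about $1/T$ in about $\log T$ samples. We therefore ask: *how large must $\alpha$ be, and how does the answer depend on the side-information?* Our contributions are the following.

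- In Section III we define a critical exponent $\alpha_c$. Above it, Theorem 1 gives the exact logarithmic regret of both algorithms. To our knowledge, this is the first regret bound for UCBwSI-Split, even for Gaussian channels.
- Theorem 2 gives the exact polynomial regret exponent below $\alpha_c$, under a tail condition. The mechanism is that two outliers can set the fitted coefficient to any value.
- In Section IV we show that $\alpha>\alpha^\star$ suffices for all log-concave channels. Theorem 3 shows that the factor $\alpha^\star$ cannot be improved by any policy.
- In Section V we apply the results to Rayleigh fading.

### A. Related Work

Control variates were brought to bandits in [1], [2], building on simulation theory [3]. For Gaussian arms, Ji et al. [4] obtain the optimal regret constant, extending the result of [5] without SI. Their non-Gaussian result concerns batches of observations, which make the data approximately normal. The authors of [6] study control variates that are available only in some rounds.

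Without SI, Lattimore [7] obtains scale-free logarithmic regret under a kurtosis bound. This covers log-concave rewards, but the leading constant is not sharp. Scale-free indices based on empirical likelihood are studied in [8].

Fan and Glynn [9] show that misspecification can make the regret of KL-UCB polynomial, and that more exploration repairs it; see also [10]. Our Theorem 2 follows their idea of tilting the early samples of the best arm. The indices here also contain a fitted variance and a fitted coefficient, and these determine the threshold.

We linearize a self-normalized event, as in Shao's large deviation theory [11]. A related entropy inequality for symmetric laws appears in [12]. For log-concave laws we use the localization theorem of [13].

## II. Problem Setup

There are $K\ge2$ arms. Arm $i$ yields i.i.d. pairs $(X,W)\sim P_i$ of reward and SI, independently of the other arms. The learner knows only $\omega_i=\mathbb E W$. The reward has mean $\mu_i$, variance $\sigma_i^2$ and correlation $\rho_i$ with $W$. We write $\tau_i^2=(1-\rho_i^2)\sigma_i^2$.

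We assume that each $P_i$ has a density satisfying, for some unknown $C_0,b>0$,
$$f(x,w)\le C_0e^{-b(|x|+|w|)}.\tag{1}$$
Every log-concave density satisfies (1).

The best arm $i^\star$ is assumed unique. Let $\Delta_i=\mu_{i^\star}-\mu_i$, and let $\Delta_{\min}$ be the smallest positive gap. If arm $i$ is played $N_i(T)$ times in $T$ rounds, the regret is $\mathfrak R_T=\sum_i\Delta_i\mathbb E N_i(T)$. Our benchmark is
$$\Gamma=\sum_{i\ne i^\star}\frac{2\Delta_i}{\log(1+\Delta_i^2/\tau_i^2)}.$$
For Gaussian arms, $\Gamma\log T$ is the optimal asymptotic regret [4].

Below, $\|\cdot\|$ is the Euclidean norm and $D$ is relative entropy. Constants $c,C>0$ may depend on the laws and on fixed parameters, but not on the sample size or the round.

## III. Algorithms for General Distributions

### A. Algorithms: UCBwSI and UCBwSI-Split

Consider $n\ge4$ samples of one arm and drop the arm index. Put
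$$w_j=W_j-\omega,\qquad S=\sum_jw_j^2,\qquad \hat\beta=\frac1S\sum_j(X_j-\bar X)w_j.$$
Let $\hat\beta^{-j}$ be the same coefficient computed without the $j$-th pair. The algorithms differ as follows.

| | Adjusted sample $Y_j$ | Degrees of freedom $d$ | Factor $\zeta$ |
|---|---|---|---|
| UCBwSI | $X_j-\hat\beta w_j$ | $n-2$ | $(1-n\bar w^2/S)^{-1}$ |
| UCBwSI-Split | $X_j-\hat\beta^{-j}w_j$ | $n-1$ | $1$ |

Let $\bar Y_n$ be the mean of the $Y_j$, and let $s_n^2=\frac1n\sum_j(Y_j-\bar Y_n)^2$. For $\alpha\ge1$, the index is
$$U_n(t)=\bar Y_n+\sqrt\zeta\,s_nV_{t,d}/\sqrt d,$$
where $V_{t,d}$ is the $1-t^{-\alpha}$ quantile of Student's law with $d$ degrees of freedom. Each arm is first played four times. After that, round $t+1$ goes to an arm with the largest index at time $t$. For UCBwSI we use the variance estimator as stated in [2, Lemma 1], because the version printed in [1] has a misplaced inverse.

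### B. Analysis of the Algorithms

The best arm is abandoned when its adjusted samples are both too low and too tightly clustered. Suppose its samples look like draws from a law $Q$, and the fitted coefficient is $\beta$. Set
$$m=\mu-\mathbb E_Q[X-\beta w],\qquad \sigma^2=\operatorname{Var}_Q(X-\beta w),$$
$$J_\Delta(Q,\beta)=\tfrac12\log\Big(1+\frac{(m-\Delta)_+^2}{\sigma^2}\Big).$$
Informally, each sample gives Student's test evidence $J_\Delta$ that the mean is below $\mu-\Delta$, while it costs $D(Q\|P)$ in log-probability. We define
$$A_\beta(P,\Delta)=\sup_Q\frac{J_\Delta(Q,\beta)}{D(Q\|P)},\qquad A(P,\Delta)=\sup_{\beta\in\mathbb R}A_\beta(P,\Delta),$$
where $Q$ has finite second moments and $0<D(Q\|P)<\infty$. The *critical exponent* is
$$\alpha_c=A(P_{i^\star},\Delta_{\min}).$$

**Lemma 1.** *For $\Delta\ge0$, we have $1\le A(P,\Delta)<\infty$, and $A(P,\Delta)=1$ if $P$ is Gaussian. The function $A(P,\cdot)$ is left-continuous on $(0,\infty)$.*

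The next two propositions hold for both algorithms. The second replaces the Gaussian confidence bound of [1].

**Proposition 1.** *For every $\epsilon>0$,*
$$\mathbb P\{|\bar Y_n-\mu|>\epsilon\}\le Ce^{-cn^{0.6}}\quad\text{and}\quad\sum_n\mathbb P\{|\sqrt\zeta s_n-\tau|>\epsilon\}<\infty.$$

**Proposition 2.** *Let $\Delta\ge0$ and $a>A(P,\Delta)$. For all $n\ge4$ and $t\ge2$,*
$$\mathbb P\{U_n(t)<\mu-\Delta\}\le e^{C\sqrt n}\,t^{-\alpha/a}.$$

The proofs are in Appendices A–C. The loss $e^{C\sqrt n}$ in Proposition 2 is absorbed by the decay in Proposition 1, which leads to our main result.

**Theorem 1.** *For both algorithms:*

*(a) If $\alpha>\alpha_c$, then $\lim_{T\to\infty}\mathfrak R_T/\log T=\alpha\Gamma$.*

*(b) If $\alpha\le\alpha_c$, then $\mathfrak R_T\le T^{1-\alpha/\alpha_c+o(1)}$.*

The supremum over all $\beta$ may look wasteful, since $\hat\beta$ is consistent. The next theorem shows that it is needed. Call $\beta$ *reachable* for $P$ if there are $r$ and $C$ such that
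$$P\{\|(X-\mu,w)-y(\beta,1)\|\le r\}\ge e^{-C|y|}$$
for all large positive $y$, or for all large negative $y$.

**Theorem 2.** *If $\beta$ is reachable for $P_{i^\star}$ and $\alpha<A_\beta:=A_\beta(P_{i^\star},\Delta_{\min})$, then both algorithms have $\mathfrak R_T\ge T^{1-\alpha/A_\beta-o(1)}$. Consequently, if every $\beta$ is reachable,*
$$\lim_{T\to\infty}\frac{\log\mathfrak R_T}{\log T}=\Big(1-\frac\alpha{\alpha_c}\Big)_+.$$

Both theorems are proved in Appendix D.

**Remark 1.** For Gaussian arms, $\alpha_c=1$. Thus splitting costs nothing to first order, and both algorithms approach the optimal constant as $\alpha\downarrow1$.

## IV. Log-Concave Distributions

The learner does not know $\alpha_c$, so we seek a value of $\alpha$ that works for a whole class of channels. Define
$$\alpha^\star=\sup_Q\frac{\frac12\log\big(1+(1-m_Q)^2/\sigma_Q^2\big)}{D(Q\|\mathrm{Exp}(1))},\tag{2}$$
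where $Q$ is a law on $[0,\infty)$ with mean $m_Q$, finite variance $\sigma_Q^2$, and finite positive relative entropy.

**Lemma 2.** *We have $2.19<\alpha^\star\le2.3$. If $P$ is log-concave, then $A(P,\Delta)\le\alpha^\star$ for all $\Delta\ge0$. Equality holds for every $\Delta$ if, in addition, $W$ is exponential.*

**Theorem 3.** *(a) If $\alpha>\alpha^\star$, both algorithms satisfy $\mathfrak R_T/\log T\to\alpha\Gamma$ on every instance with log-concave arms.*

*(b) Consider any policy whose regret is $o(T^\gamma)$, for all $\gamma>0$, on every two-armed log-concave instance. For every $a<\alpha^\star$ and $\rho\in(-1,1)$, there is such an instance whose suboptimal arm has correlation $\rho$ and on which*
$$\liminf_{T\to\infty}\mathfrak R_T/\log T\ge a\Gamma.$$

The proofs are in Appendix E. Thus $\alpha^\star$ is the exact worst-case price of replacing the Gaussian assumption by log-concavity, and the algorithms of [1] approach it with no change except to $\alpha$.

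## V. Application to Rayleigh Fading Channels

Let $G$ and $W$ be independent $\mathrm{Exp}(1)$ powers, with $W$ observed as SI.

**Shannon rates:** Take $X=\log(1+pG/(W+\eta))$ with $p,\eta>0$. On the positive quadrant, the joint density is
$$p^{-1}(w+\eta)\exp\{x-w-(e^x-1)(w+\eta)/p\},$$
which satisfies (1). Theorem 1 therefore applies to this nonlinear model with a finite $\alpha_c$.

**Effect of fading in the reward:** Let the best arm have $X=G+h(W-1)$, and let $\Delta_{\min}=0.01$. The case $h=0$ is the low-SNR Rayleigh rate. The coefficient $\beta=h$ is reachable. Changing the law of $G$ to the half-normal law of mean $0.4$ gives $J_\Delta=0.7855\ldots$ and $D=0.3647\ldots$, so $A_h>2.15$. With $\alpha=2$, both algorithms have regret at least $T^{0.069}$ for large $T$.

**Effect of fading in the SI:** Let the best arm have $X=\mu+h(W-1)+L$, where $L$ is independent centered Laplace noise. This law is log-concave, and every $\beta$ is reachable. By Theorem 2 and Lemma 2, for *every* gap and every $h$,
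$$\mathfrak R_T=T^{1-\alpha/\alpha^\star+o(1)}\qquad(1\le\alpha\le\alpha^\star).$$
The exponent exceeds $0.086$ at $\alpha=2$. It exceeds $1/2$ near the Gaussian-optimal value $\alpha=1$.

For $h=0$, this loss is caused entirely by the SI. The Laplace law is a Gaussian scale mixture, and for such mixtures the ordinary two-sided $t$-test is conservative at all levels below $0.08$ [14]. Using this fact in place of Proposition 2, the proof of Theorem 1(a) gives logarithmic regret for the Student index that ignores $W$, for every $\alpha>1$.

## VI. Conclusions

Both algorithms keep the Gaussian gain from side-information on a large class of channels, provided they explore enough. The required exploration depends on the shape of the SI, even when the SI is independent of the reward. Any $\alpha>2.3$ suffices for log-concave channels, while $\alpha=2$ does not.

Our regret statements are asymptotic and require densities. When some coefficients are not reachable, we have shown only that $\alpha>\alpha_c$ is sufficient. At $\alpha=\alpha_c$ we have shown only that the regret is $T^{o(1)}$.

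## Appendix A: The Critical Exponent

We first record a duality. For a random variable $F$ and $a>0$, the following are equivalent:
$$D(Q\|P)\ge-\tfrac1{2a}\log\mathbb E_Q(1-F)^2\quad\text{for all }Q,\tag{3}$$
$$\mathbb E_Pe^{-\lambda(1-F)^2}\le(2ea\lambda)^{-1/(2a)}\quad\text{for all }\lambda>0.\tag{4}$$
Indeed, $-\frac1{2a}\log y=\max_\lambda\{\frac1{2a}\log(2ea\lambda)-\lambda y\}$, and the Gibbs principle gives
$$-\log\mathbb E_Pe^{-\lambda(1-F)^2}=\min_Q\{D(Q\|P)+\lambda\mathbb E_Q(1-F)^2\}.$$
The minimizer has bounded $dQ/dP$, so it suffices to check (3) for such $Q$. For i.i.d. copies $F_j$, Markov's inequality and (4) with $\lambda=1/(2ay^2)$ give
$$\mathbb P\Big\{\sum_{j\le n}(1-F_j)^2\le ny^2\Big\}\le y^{n/a}.\tag{5}$$

**Proof of Lemma 1.** Write $\kappa=D(Q\|P)$.

*Finiteness.* The variables $(X-\mu-\beta w)/\sqrt{1+\beta^2}$ are centered, with densities at most $Ce^{-c|y|}$ uniformly in $\beta$. Let $m'$ and $\sigma'$ be the mean and standard deviation of one of them under $Q$. Data processing and the Gaussian entropy bound give
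$$\kappa\ge\log(1/\sigma')+c|m'|-C.$$
Hence $1/\sigma'$ and $|m'|/\sigma'$ are at most $Ce^\kappa$. The Gibbs principle also gives $\lambda m'\le\kappa+C\lambda^2$ for small $|\lambda|$, so $m'^2\le C\kappa$ when $\kappa\le1$. Therefore
$$m^2/\sigma^2\le C\min(1,\kappa)e^{2\kappa},\qquad J_\Delta/\kappa\le1+C\min(1,1/\kappa).\tag{6}$$

*Lower bound.* As $\beta$ tends to infinity with the sign of $\mathbb E_Qw$,
$$J_\Delta(Q,\beta)\to\tfrac12\log\big(1+(\mathbb E_Qw)^2/\operatorname{Var}_Qw\big).\tag{7}$$
For $dQ\propto e^{\lambda w}dP$ and $\lambda\to0$, the ratio of this limit to $\kappa$ tends to $1$. Thus $A\ge1$.

*Gaussian laws.* If $X-\beta w$ is Gaussian with variance $v$, the entropy bound gives
$$2\kappa\ge\frac{m^2+\sigma^2}v-1-\log\frac{\sigma^2}v\ge\log(1+m^2/\sigma^2)\ge2J_\Delta.$$

*Continuity.* Let $\epsilon\le\Delta/2$. The difference $J_{\Delta-\epsilon}-J_\Delta$ vanishes unless $m\ge\Delta/2$. In that case it is at most $\epsilon m/\sigma^2\le2\epsilon m^2/(\Delta\sigma^2)$. Apply the first bound in (6) when $\kappa\le L$, and the second when $\kappa>L$. Since $A\ge1$, this gives
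$$A(P,\Delta-\epsilon)\le A(P,\Delta)+C\epsilon e^{2L}/\Delta+C/L.$$
Let $\epsilon\to0$ and then $L\to\infty$. As $A(P,\cdot)$ is nonincreasing, it is left-continuous. ∎

## Appendix B: Proof of Proposition 1

Adding a constant to all rewards adds it to all $Y_j$, so we take $\mu=0$ here and in Appendix C. Let $\bar w^{-j}$ be the mean of $w$ without sample $j$, and put
$$\ell_j=w_j^2/S,\qquad\gamma_j=w_j\bar w^{-j}/S.$$
Then $\sum_j\ell_j=1$ and $\gamma_j^2\le\ell_j(1-\ell_j)/(n-1)$. In particular, $|\gamma_j|\le n^{-1/2}$ and $\|\gamma\|\le1$. The update formula for a sample covariance gives
$$(S-w_j^2)(\hat\beta^{-j}-\hat\beta)=\hat\beta w_j^2-\tfrac n{n-1}(X_j-\bar X)(w_j-\bar w).\tag{8}$$
For the split samples, this implies
$$\hat\beta w_j=(1-\ell_j)(X_j-Y_j)+(\ell_j-\gamma_j)(X_j-\bar X).\tag{9}$$

Outside an event of probability $Ce^{-cn^{0.6}}$, we have
$$|\bar X|,|\bar w|\le n^{-0.2},\qquad\min_j(S-w_j^2)\ge cn,\qquad\|X\|,\|w\|\le n^{0.6}.$$
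The first bound is Bernstein's inequality. The second follows by counting the $|w_j|$ that exceed their population median. For the third, let $R=n^{0.6}$. For small $c$,
$$\mathbb E[e^{cX^2/R};|X|\le R]\le1+(c/R)\,\mathbb E[X^2e^{c|X|}]\le 1+C/R.$$
Hence $\mathbb P\{\|X\|>R\}\le Cne^{-cR}+e^{-cR+Cn/R}$, and the same holds for $w$.

When these bounds hold, $|\hat\beta\bar w|\le\|X\||\bar w|/\sqrt S\le Cn^{-0.1}$. The absolute values of the right sides of (8) sum to at most $3\|X\|\|w\|$, so
$$\frac1n\sum_j|\hat\beta^{-j}-\hat\beta||w_j|\le Cn^{-0.2}.$$
Thus $|\bar Y_n|\le Cn^{-0.1}$, which proves the first claim.

For the second, fix a small $\eta>0$. Except on events with summable probabilities, all $|X_j|$ and $|w_j|$ are at most $n^{0.1}$, and the first and second empirical moments are within $\eta$ of their expectations. Then $\hat\beta$ is within $O(\eta)$ of $\operatorname{Cov}(X,W)/\operatorname{Var}W$, and $\zeta=1+O(\eta)$. By (8), $\max_j|\hat\beta^{-j}-\hat\beta|=O(n^{-0.8})$. Hence $\zeta s_n^2=\tau^2+O(\eta)+o(1)$. ∎

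## Appendix C: Proof of Proposition 2

We write $\bar Y$ and $s$ for $\bar Y_n$ and $s_n$. Let
$$B_k=\{(X,w)\in\mathbb R^{2n}:\|X\|_1+\|w\|_1\le kn\}.$$
Outside $B_{k-1}$, the density of the sample is at most $(Ce^{-bk})^n$. Summing over shells shows that
$$\operatorname{vol}(E\cap B_k)\le k^{2n}v\ \text{ for all integers }k\ge1\quad\Longrightarrow\quad\mathbb P(E)\le C^nv.\tag{10}$$

**Step 1: a volume bound.** We claim that for almost every $w$ and all $r>0$,
$$\operatorname{vol}\{X:\|X\|_1\le n,\ s\le r\}\le C^nr^d.\tag{11}$$
For UCBwSI, $X$ lies within distance $r\sqrt n$ of the plane spanned by $\mathbf 1$ and $w$, which gives (11).

For splitting, $Y=M_wX$ is linear in $X$, and $M_w\mathbf 1=\mathbf 1$. Passing to the quotient by $\mathbf 1$, it suffices to prove $\det M_w\ge c^n$.

Scale $w$ so that $S=1$. Let $N=\operatorname{diag}(1-\ell_j)M_w$ and $u_j=\sum_{k\ne j}w_k$. By the definition of $\hat\beta^{-j}$,
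$$(Nx)_j=x_j-w_j\langle x,w\rangle+\frac{w_ju_j}{n-1}\sum_{k\ne j}x_k.$$
Put $p_j=x_ju_j$, $q_j=w_j\sum_{k\ne j}x_k$ and $x_\perp=x-\langle x,w\rangle w$. Then $p-q=(xw^\top-wx^\top)\mathbf 1$, so $\|p-q\|^2\le n\|x_\perp\|^2$. Using $2\langle p,q\rangle\ge\|p\|^2-\|p-q\|^2$ and $n\ge4$,
$$x^\top Nx=\|x_\perp\|^2+\frac{\langle p,q\rangle}{n-1}\ge\frac{\|x_\perp\|^2}3+\frac1{2n}\sum_ju_j^2x_j^2.\tag{12}$$

Relabel and change sign so that $w_1=\max_j|w_j|\ge n^{-1/2}$. The set
$$I=\{j:w_j^2\ge(1-\ell_1)/(16n^3)\}$$
contains $1$ and at least one other index. Some $j\in I$ has $|u_j|\ge1/(4\sqrt n)$. Otherwise, every $j\in I$ would satisfy $w_j=w_1+u_1-u_j>1/(2\sqrt n)$. The coordinates outside $I$ have total absolute value at most $1/(4\sqrt n)$, so $u_1>1/(4\sqrt n)$, a contradiction.

For this $j$, (12) shows that the symmetric part of $N$ dominates
$$H=\tfrac13(\mathrm{Id}-ww^\top)+\tfrac{u_j^2}{2n}e_je_j^\top,\qquad\det H=3^{1-n}\frac{u_j^2w_j^2}{2n}\ge\frac{3^{1-n}(1-\ell_1)}{512n^5}.$$
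Adding a skew-symmetric matrix to a positive definite matrix cannot decrease its determinant. Hence $\det M_w\ge\det H/(1-\ell_1)\ge c^n$.

**Step 2: very small variances.** We show that
$$\mathbb P\{s\le\delta|\bar Y|\}\le C^n\delta^d\qquad(0<\delta\le1).\tag{13}$$
In particular, $s>0$ almost surely. The event is invariant under scaling, so by (10) it suffices to bound its volume in $B_1$.

Choose $j$ with $\ell_j\le1/2$. Cauchy–Schwarz gives $|Y_j|\le|X_j|+\|X\|\le2n$, so $|\bar Y|\le2n+ns$. For splitting, (9) then gives
$$\|\hat\beta w+\bar Y\mathbf 1\|_1\le n+ns+|\bar Y|+3n\le n(6+2s).$$
For UCBwSI, the same bound follows from $\hat\beta w=X-Y$.

If $6+2s\le|\bar Y|/2$, this bound forces $|\hat\beta|\ge|\bar Y|/2$. Dividing by $|\hat\beta|$ gives, on our event,
$$\min_z\|w-z\mathbf 1\|_1\le12n(\delta+1/|\bar Y|).\tag{14}$$
If $6+2s>|\bar Y|/2$, then (14) holds with $z=0$.

The minimizing $z$ can be taken to be a coordinate of $w$. Therefore
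$$\operatorname{vol}\{w:\|w\|_1\le n,\ \min_z\|w-z\mathbf 1\|_1\le n\theta\}\le C^n\min(1,\theta)^{n-1}\le C^n\theta^d.\tag{15}$$

Now split the event into three parts.

- If $|\bar Y|\le1$, apply (11) with $r=\delta$.
- If $|\bar Y|\ge1/\delta$, apply (15) with $\theta=24\delta$.
- Otherwise $s\le1$, so $1<|\bar Y|\le3n$. This range is covered by $O(\log n)$ intervals $[2^k,2^{k+1}]$ with $2^k\le1/\delta$. On each, apply (15) with $\theta=24\cdot2^{-k}$ and (11) with $r=2^{k+1}\delta$.

By Fubini's theorem, each piece has volume at most $C^n\delta^d$. This proves (13).

**Step 3: the sharp exponent.** Let
$$E_\delta=\{\bar Y+\Delta<0,\ \ s^2\le\delta^2(s^2+(\bar Y+\Delta)^2)\}.$$
We show that
$$\mathbb P(E_\delta)\le e^{C\sqrt n}\delta^{d/a}\qquad(0<\delta\le1).\tag{16}$$
For $\delta\le1/2$, the event $E_\delta$ implies $s\le2\delta|\bar Y|$. Since $a>1$ and $n\le2d$, (13) proves (16) for all $\delta$ below some $\delta_0>0$. We may therefore assume that $\delta\ge\delta_0$ and, by enlarging $C$, that $n$ is large.

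Let $\mathcal G$ be the event that the sample lies in $B_M$ and has empirical standard deviation at least $1/M$ in every unit direction of $\mathbb R^2$. If the second condition fails, one of $X,w$ is within $\sqrt{2n}/M$ of the plane spanned by $\mathbf 1$ and the other. Markov's inequality and (10) give, for a large constant $M$,
$$\mathbb P(\mathcal G^c)\le(Ce^{-bM/2})^n+C^nM^{2-n}\le\delta_0^n.$$

Work on $E_\delta\cap\mathcal G$, and add $\Delta$ to every reward for the rest of this step. Define
$$\theta=\frac{\bar Y}{s^2+\bar Y^2}<0,\qquad v=\theta(1,-\hat\beta),\qquad r_j=1-v\cdot(X_j,w_j).$$
Then $\|\mathbf 1-\theta Y\|\le\delta\sqrt n$. For UCBwSI, $r=\mathbf 1-\theta Y$. For splitting, rearranging (9) gives
$$(1-\gamma_j)r_j=(1-\ell_j)(1-\theta Y_j)+(\ell_j-\gamma_j)(1-\theta\bar X)-\theta\hat\beta\ell_j\bar w^{-j}.$$
On $\mathcal G$, the means $\bar X$ and $\bar w^{-j}$ are bounded. Thus, for both algorithms,
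$$(1-n^{-1/2})\|r\|\le\delta\sqrt n+C(1+\|v\|).$$
Also $\|r\|\ge\sqrt n\|v\|/M$ on $\mathcal G$. For large $n$, these two inequalities give $\|v\|\le2M$ and $\|r\|\le\delta\sqrt n+C$.

Choose a deterministic $1/n$-net of the half-disc $\{\|v\|\le2M,\ v_1<0\}$ with $O(n^2)$ points, all in the half-disc. Moving $v$ to the net changes $\|r\|$ by at most $C$.

For a net point $\theta'(1,-\beta)$, let $F=\theta'(X-\beta w)$, with $X$ the shifted reward. Under $Q$, the variable $X-\beta w$ has mean $\Delta-m$. As $\theta'<0$,
$$\mathbb E_Q(1-F)^2\ge e^{-2J_\Delta(Q,\beta)}\ge e^{-2aD(Q\|P)}.$$
So (3) holds. By (5) and a union bound,
$$\mathbb P(E_\delta)\le\delta_0^n+Cn^2(\delta+C/\sqrt n)^{n/a}.$$
Since $\delta\ge\delta_0$, this proves (16).

**Step 4: Student quantiles.** Put $y=(1+V_{t,d}^2/d)^{-1}$. The beta representation of Student's law gives
$$2t^{-\alpha}=\frac{y^{d/2}}{\mathrm B(d/2,1/2)}\int_0^1u^{d/2-1}(1-yu)^{-1/2}\,du.$$
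Since $\mathrm B(d/2,1/2)\le2$, the right side lies between $y^{d/2}/d$ and $y^{d/2}$. Hence
$$\big(t^\alpha/(2d)\big)^{2/d}\le1+V_{t,d}^2/d\le t^{2\alpha/d}.\tag{17}$$
Because $\zeta\ge1$, the event $U_n(t)<-\Delta$ implies $E_\delta$ with $\delta=\sqrt y$. By (17), $\delta^d\le2d\,t^{-\alpha}$. Now (16) completes the proof. ∎

## Appendix D: Proofs of Theorems 1 and 2

Generate all samples in advance, and let $U_{i,n}(t)$ be the index of arm $i$ based on its first $n$ samples. It is increasing in $t$.

By Proposition 1 and the Borel–Cantelli lemma, $\bar Y_n\to\mu_i$ and $\sqrt\zeta s_n\to\tau_i$ almost surely. For each fixed $n$, we have $U_{i,n}(t)\to\infty$, because $s_n>0$. Consequently, almost surely,
$$\liminf_{t\to\infty}\ \inf_{n\ge4}U_{i,n}(t)\ge\mu_i.\tag{18}$$

**Proof of Theorem 1.** Fix $i\ne i^\star$. We first show that almost surely
$$\frac{N_i(T)}{\log T}\to\frac{2\alpha}{\log(1+\Delta_i^2/\tau_i^2)}.\tag{19}$$

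Fix $\epsilon>0$. By (18), after a finite time arm $i$ is played with $n$ samples before round $T$ only if $U_{i,n}(T)\ge\mu_{i^\star}-\epsilon$. For large $n$, (17) then gives
$$T^{2\alpha/d}\ge1+(\Delta_i-2\epsilon)^2/(\tau_i+\epsilon)^2.$$
Letting $\epsilon\to0$ proves the upper bound in (19). In particular, $N_{i^\star}(T)\sim T$.

Let $t+1\le T$ be the last round in which $i^\star$ is played. Then $t\sim T$, and by (17) its index at that time tends to $\mu_{i^\star}$. So the index of arm $i$ at time $t$ is at most $\mu_{i^\star}+o(1)$. This forces $N_i(t)\to\infty$. Applying (17) with $n=N_i(t)$ gives, for large $T$,
$$\big(t^\alpha/(2d)\big)^{2/d}\le1+(\Delta_i+2\epsilon)^2/(\tau_i-\epsilon)^2.$$
This proves the lower bound in (19).

We now pass to expectations. Fix $a>\alpha_c$. By Lemma 1, there is $\epsilon\in(0,\Delta_{\min}/4)$ with $a>A(P_{i^\star},\Delta_{\min}-2\epsilon)$. Put $L=\mu_{i^\star}-\Delta_{\min}+2\epsilon$.

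Let $\xi_T$ count the times $2\le t\le T$ at which $U_{i^\star,n}(t)<L$ for some $n$. Let $\chi_i$ count the sample sizes $n$ at which arm $i$ has $\bar Y_n>\mu_i+\epsilon$ or $\sqrt\zeta s_n>2\tau_i$. Proposition 1 gives $\mathbb E\chi_i<\infty$.

If a play of arm $i$ after initialization is counted by neither $\xi_T$ nor $\chi_i$, its confidence width is at least $\epsilon$. By (17), this requires $n\le C\log T$. Thus
$$N_i(T)\le C\log T+\chi_i+\xi_T.\tag{20}$$
For $\eta\in(0,1)$, take a weighted geometric mean of the bounds in Propositions 1 and 2:
$$\mathbb E\xi_T\le\sum_{t\le T}\sum_n\big(Ce^{-cn^{0.6}}\big)^\eta\big(e^{C\sqrt n}t^{-\alpha/a}\big)^{1-\eta}\le C_\eta\sum_{t\le T}t^{-(1-\eta)\alpha/a}.$$
Letting $\eta\downarrow0$ and $a\downarrow\alpha_c$ proves (b).

If $\alpha>\alpha_c$, choose $a$ and $\eta$ with $(1-\eta)\alpha>a$. Then $\mathbb E\xi_\infty<\infty$, and (20) allows dominated convergence in (19). This proves (a). ∎

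**Proof of Theorem 2.** Take $\mu_{i^\star}=0$ and $\Delta=\Delta_{\min}$. Fix $a\in(\alpha,A_\beta)$. Choose $Q$ with $J_\Delta(Q,\beta)>a\kappa$, where $\kappa=D(Q\|P_{i^\star})$, and set
$$n=\lceil\alpha\log T/(a\kappa)\rceil+2.$$
Consider the following event for the best arm:

- Samples $1$ and $2$ are within distance $r$ of $y(\beta,1)$, where $|y|=n^{0.9}$ and $y$ has the sign given by reachability.
- The first and second empirical moments of samples $3,\dots,n$ are within $\eta_n$ of those of $Q$, where $\eta_n\to0$ sufficiently slowly.

The first condition has probability $e^{-O(n^{0.9})}$. Under $Q$, with probability tending to one, the second condition holds and the log-likelihood ratio is at most $n(\kappa+\eta_n)$. Changing measure shows that the event has probability at least $e^{-n\kappa-o(n)}=T^{-\alpha/a-o(1)}$.

On this event, the full sample and every leave-one-out sample contain an outlier. For each of these samples,
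$$\sum w_j^2\ge cn^{1.8},\qquad\sum(X_j-\beta w_j)w_j=O(n),\qquad\frac1n\sum X_j\sum w_j=O(n).$$
Hence all the fitted coefficients equal $\beta+O(n^{-0.8})$. It follows that $Y_1,Y_2=O(n^{0.1})$, and that $\bar Y_n\to-m$, $s_n\to\sigma$ and $\zeta\to1$.

By (17) and $J_\Delta>a\kappa$, there is $\epsilon>0$ such that, for large $T$,
$$U_{i^\star,n}(T)\le-m+\sigma\sqrt{e^{2a\kappa}-1}+o(1)<-\Delta-\epsilon.$$

By (18), there is a fixed $t_0$ such that, with probability at least $1/2$, the index of a second-best arm exceeds $-\Delta-\epsilon$ for all sample sizes and all $t\ge t_0$. This event is independent of the best arm's samples.

When both events occur and $n\ge t_0$, the best arm is played at most $n$ times. Therefore $\mathfrak R_T\ge\Delta(T-n)T^{-\alpha/a-o(1)}$. Let $a\uparrow A_\beta$. The last statement of the theorem follows by taking the supremum over $\beta$ and using Theorem 1. ∎

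## Appendix E: Proofs of Lemma 2 and Theorem 3

**Bounds on $\alpha^\star$.** In (2), put $x=1/m_Q-1$ and $v=\sigma_Q^2/m_Q^2$. The numerator is $J=\frac12\log(1+x^2/v)$. The denominator is $k(x)+D_0$, where
$$k(x)=\log(1+x)-\frac x{1+x},\qquad D_0=1+\log m_Q-\operatorname{ent}(Q),$$
and $\operatorname{ent}$ is differential entropy.

The quantities $v$ and $D_0$ are scale invariant. Since $k'(x)=x/(1+x)^2$, we have $k(-x)\ge k(x)$ for $0<x<1$. By rescaling, we may assume $x>0$.

If $v\ge1$, replace $Q$ by the exponential law with the same mean. If $v<1$, replace it by a normal law truncated to $[0,\infty)$ with the same mean and variance. Such a law exists because its coefficient of variation ranges continuously between the limits $0$ and $1$. Neither replacement decreases $J$ or the entropy. Hence:

> (∗) The supremum in (2) may be restricted to log-concave $Q$ with $m_Q<1$ and bounded density relative to $\mathrm{Exp}(1)$.

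The half-normal law of mean $0.4$ has $x=3/2$, $v=\pi/2-1$ and $D_0=\frac12+\log\frac2\pi$. Its ratio is $0.79887\ldots/0.36470\ldots>2.19$.

For the upper bound, the exponential, half-normal and normal maximum entropy bounds give
$$D_0\ge\phi(v):=\begin{cases}0,&v\ge2e/\pi-1,\\[2pt] \frac12\log\frac{2e}{\pi(1+v)},&1/3\le v\le2e/\pi-1,\\[2pt] \frac12\log\frac e{2\pi v},&v\le1/3.\end{cases}$$
As a function of $\log(1/v)$, the quantity $\Psi=J-2.3\,(k(x)+\phi(v))$ is increasing on the first range, convex on the second and decreasing on the third. So it suffices to show $\Psi\le0$ at the two junctions.

The derivative of $\Psi$ in $x$ has the sign of $1+2x-1.3x^2-2.3v$. Thus the maximum is attained at the larger root of this quadratic, or at $x=0$, where $\Psi\le0$. At the larger root, the values are:

| $v$ | $x$ | $J$ | $2.3\,(k+\phi)$ |
|---|---|---|---|
| $2e/\pi-1$ | $1.0310$ | $0.4491$ | $0.4620$ |
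| $1/3$ | $1.6474$ | $1.1064$ | $1.1079$ |

Hence $\alpha^\star\le2.3$.

**Log-concave laws.** Let $g(y)=e^{-\lambda(1-y)^2}$ and $G\sim\mathrm{Exp}(1)$. We claim that every centered log-concave $F$ satisfies
$$\mathbb Eg(F)\le\sup_{\theta\in\mathbb R}\mathbb Eg(\theta(1-G)).\tag{21}$$
By truncating and recentering, we may assume that $F$ is bounded.

We use the following case of the localization theorem [13]. Among log-concave laws on a compact interval with mean at most zero, the expectation of a continuous function is maximized by a point mass, or by a mean-zero law with log-affine density on a subinterval. A point mass at $y\le0$ gives at most $g(0)$, which is covered by $\theta=0$.

Write a centered log-affine variable as $r\xi_k$, where $\xi_k$ is the standardization of the density proportional to $e^{ky}$ on $[0,1]$. This family extends continuously to $k=\pm\infty$, where it gives $\pm(1-G)$. Standardized log-concave densities are bounded by $1$, so $\mathbb Eg(r\xi_k)\le\int g/r$. Hence the maximum over $k\in[-\infty,\infty]$ and $r\ge0$ is attained. It remains to exclude finite $k$ with $r>0$.

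Suppose that a density proportional to $e^{ky}$ on $[y_0,y_1]$ is a maximizer. The derivative of its mean in $k$ is positive, so Lagrange multipliers apply to the mean constraint. They give $\psi(y)=g(y)-c_0-c_1y$ with $\mathbb E\psi(F)=0$ and, on differentiating in $k$, $y_0$ and $y_1$,
$$\mathbb E[F\psi(F)]=0,\qquad\psi(y_0)=\psi(y_1)=0.$$
Since $\psi$ is orthogonal to all affine functions, it changes sign at least twice inside the interval. Thus it has at least four zeros.

Each of these is a zero of $\lambda(1-y)^2+\log(c_0+c_1y)$ on the interval where $c_0+c_1y>0$. This function is either quadratic or has a nonvanishing third derivative, so it has at most three zeros. The contradiction proves (21).

By (2), each variable $\theta(1-G)$ satisfies (3) with $a=\alpha^\star$. By (21) and the equivalence of (3) and (4), so does every centered log-concave $F$.

Now let $P$ be log-concave, fix $Q$ and $\beta$, and take
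$$F=\frac{m}{m^2+\sigma^2}\,(\mu-X+\beta w).$$
Then $\mathbb E_Q(1-F)^2=(1+m^2/\sigma^2)^{-1}$, so $J_\Delta\le\alpha^\star D(Q\|P)$. Thus $A(P,\Delta)\le\alpha^\star$.

If $W$ is exponential, reweight $P$ so that $W/\omega$ has a law from (∗). Then (7) gives $A(P,\Delta)\ge\alpha^\star$. This proves Lemma 2. ∎

**Proof of Theorem 3.** Part (a) follows from Theorem 1 and Lemma 2.

For (b), choose $Q$ from (∗) and $\epsilon\in(0,1-m_Q)$ such that
$$J:=\tfrac12\log\big(1+(1-\epsilon-m_Q)^2/\sigma_Q^2\big)>a\kappa,\qquad\kappa=D(Q\|\mathrm{Exp}(1)).$$
Let arm 1 be Gaussian with mean reward $1-\epsilon$. Let arm 2 have $W\sim N(0,1)$ and $X=G+hW$, where $G\sim Q$ is independent of $W$ and $h$ is chosen to give correlation $\rho$. Then $\tau_2=\sigma_Q$ and $\Gamma=\Delta_2/J$.

Replacing $Q$ by $\mathrm{Exp}(1)$ makes arm 2 optimal. It preserves log-concavity and the known mean of $W$, and it costs relative entropy $\kappa$ per play. For a policy with subpolynomial regret on both instances, the lower bound of [15] gives $\liminf_T\mathbb EN_2(T)/\log T\ge1/\kappa$ on the original instance. Hence
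$$\liminf_T\mathfrak R_T/\log T\ge\Delta_2/\kappa>a\Gamma.\qquad∎$$
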